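# On the Optimal Rate of Stationary Methods with Polynomial Coefficient Matrices and a Scalar Inversion Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$-SCLI algorithms of Arjevani, Shalev-Shwartz and Shamir on quadratic functions with spectrum in $[\mu,L]$, where $\kappa=L/\mu$. The inversion matrix is a fixed scalar, and the coefficient matrices are fixed polynomials of degree at most $m$ in the Hessian. We prove that, for every $p$, the worst-case asymptotic convergence rate is at least
$$\frac{\sqrt\kappa-1}{\sqrt\kappa-1+2m},$$
and we construct an algorithm with $p=2m$ that attains it. For $m\ge2$ this is strictly stronger than the Chebyshev lower bound, and it decays like $1/m$ rather than exponentially. We then fix $p\ge3$. The known lower bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$ was previously matched using a spectral decomposition of the Hessian. We show that polynomials attain it exactly, and that the least sufficient degree is $\Theta(\kappa^{1/2-1/p})$. For degrees of smaller order, the optimal rate is $1-(2+o(1))m/\sqrt\kappa$ as $\kappa\to\infty$.

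**Keywords:** Smooth and Strongly Convex Optimization, Stationary Iterative Methods, Heavy Ball Method, Meixner–Pollaczek Polynomials

## 1 Introduction

A basic task in mathematical optimization is to minimize an $L$-smooth, $\mu$-strongly convex function over $\mathbb R^d$. Much of its difficulty is already present for quadratic functions
$$f_{A,\mathbf b}(\mathbf x)=\tfrac12\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x,\qquad \mu I\preceq A\preceq LI .$$
Nemirovsky and Yudin (1983) showed that first-order methods need order $\sqrt\kappa\ln(1/\epsilon)$ queries to reach accuracy $\epsilon$ when the dimension is large.

To obtain bounds in fixed dimension, Arjevani, Shalev-Shwartz and Shamir (2015) introduced $p$-stationary canonical linear iterative ($p$-SCLI) algorithms. These take the form
$$\mathbf x^k=\sum_{j=0}^{p-1}C_j(A)\,\mathbf x^{k-p+j}+N(A)\,\mathbf b. \tag{1}$$
Here $p$ is the *lifting factor*, the $C_j$ are the *coefficient matrices*, and $N$ is the *inversion matrix*. For scalar or diagonal $N$ and simultaneously triangularizable $C_j$, they proved that the worst-case asymptotic rate $\rho$ satisfies
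$$\rho\ge\frac{\kappa^{1/p}-1}{\kappa^{1/p}+1}. \tag{2}$$
They matched (2) with coefficient matrices built from a spectral decomposition of $A$. For coefficient matrices linear in $A$, they conjectured that no lifting factor improves on the rate $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the Heavy Ball method (Polyak, 1964). They also proposed coefficient matrices of higher degree, and described an informal conservation law between the cost of an iteration and the number of iterations.

The linear case is now understood. It follows from Chebyshev approximation (see Arjevani and Shamir, 2016), and also from the gain margin theory of Tannenbaum (1980) (see Ugrinovskii et al., 2023). For coefficient matrices of degree $m$, the Chebyshev argument gives
$$\rho\ge q^m. \tag{3}$$
To our knowledge, (2) and (3) are the best bounds available for such algorithms. The first ignores the degree, and the second ignores the restriction on the inversion matrix.

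This paper determines what the two restrictions imply together. With a scalar inversion matrix, the conservation law takes the form
$$m\cdot\frac{\rho}{1-\rho}\ \ge\ \frac{\sqrt\kappa-1}{2}, \tag{4}$$
and equality is attained for every $m$ and every $\kappa>1$.

Our proof regards the characteristic polynomial of (1) as a polynomial in the eigenvalue of the Hessian, and applies the Schwarz lemma to an average over its roots. With one root, this is the gain margin argument. Averages of this kind come from the function theory of the symmetrized polydisc (Agler and Young, 2004; Costara, 2005). In that theory, bounds of Schwarz type are always sharp for two roots (Agler and Young, 2004), but need not be sharp for three or more (Nikolov et al., 2007). Equality in (4) therefore needs a construction, which we obtain from the recurrence of the Meixner–Pollaczek polynomials (Koekoek et al., 2010, Section 9.7).

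Our contributions all concern worst-case asymptotic rates on quadratic functions:

- We prove (4) for every lifting factor and dimension. It applies whenever the expected inversion matrix is constant and the expected coefficient matrices have degree at most $m$. No triangularizability is needed.
- We construct an explicit $2m$-SCLI algorithm of degree $m$, with a scalar inversion matrix, that attains equality.
- We show that the least degree at which (2) is attained with a scalar inversion matrix lies between $\kappa^{1/2-1/p}$ and $\lceil10p^2\kappa^{1/2-1/p}\rceil$, for every $p\ge2$.
- For fixed $p\ge3$ and $m=o(\kappa^{1/2-1/p})$, we show that (4) is asymptotically tight, including its constant.

### 1.1 Notation

Throughout, $0<\mu<L$, and $p,m\ge1$ are integers. We write $\mathcal S^d$ for the symmetric $d\times d$ matrices with spectrum in $[\mu,L]$. The variable $\eta$ stands for an eigenvalue of the Hessian, and $\lambda$ for an eigenvalue of the iteration. The *root radius* of a polynomial is the largest modulus of its roots. A polynomial in $\zeta$ is *stable* if it has no zero with $\operatorname{Re}\zeta>0$.

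## 2 Framework

We begin with an example in which neither (2) nor (3) is tight, and then give the general definitions.

### 2.1 Case Study: Quadratic Coefficient Matrices

Let $\mu=1$, $L=9$, $m=2$ and $p=4$. Bounds (2) and (3) give $\rho\ge0.267\ldots$ and $\rho\ge1/4$, respectively. Put $x=\eta-1\in[0,8]$ and
$$\ell(\lambda,\eta)=\left(\lambda-\tfrac13\right)^4+\tfrac49\,x\,\lambda\left(\lambda-\tfrac13\right)^2-\tfrac1{36}\,x^2\lambda(\lambda-1)\left(\lambda-\tfrac19\right).$$
Since $\ell(1,\eta)=\frac{16}{81}\eta$, this is the characteristic polynomial of an iteration (1) with $N=-\frac{16}{81}I$ that fixes the minimizer.

The substitution $\sigma=2-3\lambda-1/(3\lambda)$ gives
$$108\,\ell/\lambda^2=12\sigma^2-x(16-x)\sigma+\tfrac43x^2 .$$
This quadratic has discriminant $x^2((16-x)^2-64)\ge0$. It is nonnegative at $\sigma=0$, equals $\frac{16}3(x-6)^2$ at $\sigma=4$, and has its vertex in $[0,4]$. Both of its roots therefore lie in $[0,4]$, so all four roots of $\ell$ have modulus $1/3$. By (4), no lifting factor can improve on this rate.

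### 2.2 Definitions

The matrices in (1) may be random, in which case they are drawn independently at each iteration and have finite expectations. The characteristic polynomial of the algorithm $\mathcal A$ is
$$\mathcal L(\lambda,A)=\lambda^pI-\sum_{j=0}^{p-1}\lambda^j\,\mathbb EC_j(A).$$
We call $\mathcal A$ *consistent* if, for every $A\in\mathcal S^d$, the root radius of $\det\mathcal L(\cdot,A)$ is less than one and
$$\mathcal L(1,A)=-\mathbb EN(A)\,A. \tag{5}$$
These conditions express convergence of the expected iterates to the minimizer, and the root radius is their asymptotic rate for the worst initialization (Arjevani et al., 2015, Theorems 4 and 5). Let $\rho(\mathcal A)$ be the supremum of this root radius over $\mathcal S^d$, and put
$$\tau(\mathcal A)=\frac{1+\rho(\mathcal A)}{1-\rho(\mathcal A)}.$$
Optimally tuned gradient descent has $\tau=\kappa$, and the Heavy Ball method has $\tau=\sqrt\kappa$.

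**Definition 1.** The class $\mathfrak P(p,m)$ consists of the consistent deterministic algorithms (1) with $N(A)=\nu I$ and $C_j(A)=c_j(A)$, where each $c_j$ is a real polynomial of degree at most $m$. The scalar $\nu$ and the polynomials $c_j$ may depend on $\mu$ and $L$, but not on $A$. We set
$$\tau_{p,m}(\kappa)=\inf_{\mathcal A\in\mathfrak P(p,m)}\tau(\mathcal A).$$

An algorithm in this class is described by $\ell(\lambda,\eta)=\lambda^p-\sum_jc_j(\eta)\lambda^j$, and (5) reads $\ell(1,\eta)=-\nu\eta$. If its rate is $\rho$, then $(1-\rho)^p\le|\ell(1,\eta)|\le(1+\rho)^p$ on $[\mu,L]$. Comparing the two endpoints recovers (2) in the form
$$\tau_{p,m}(\kappa)\ge\kappa^{1/p}. \tag{6}$$

### 2.3 Computational Complexity

Write $c_j(\eta)=\sum_ic_{j,i}\eta^i$. The update is then
$$\mathbf x^k=\sum_{i=0}^mA^i\sum_{j=0}^{p-1}c_{j,i}\,\mathbf x^{k-p+j}+\nu\mathbf b.$$
Horner's rule evaluates it with $m$ products by $A$ and $O(pmd)$ further operations. Thus the degree measures the cost of an iteration in gradient evaluations. We work in exact arithmetic and do not address transient growth or rounding errors.

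## 3 Deriving Bounds for Polynomial Coefficient Matrices

This section gives one tool for lower bounds and one for upper bounds.

### 3.1 Roots in the Hessian Variable

On $\mathbb C\setminus[\mu,L]$ define
$$y(\eta)=\sqrt{\frac{\eta-L}{\eta-\mu}},$$
using the principal square root. This function is holomorphic and has positive real part. It satisfies $y(\infty)=1$ and $y(0)=\sqrt\kappa$.

**Lemma 2.** Let $0<\rho<1$ and $M\ge1$. Let $P(z,\eta)$ be a polynomial of degree at most $M$ in $\eta$ with $P(0,\eta)=1$. Suppose that $P(z,\eta)\ne0$ whenever $|z|<1/\rho$ and $\eta\in[\mu,L]$. If $\eta_1,\dots,\eta_r$ are the roots of $P(1,\cdot)$, with multiplicity, then
$$\frac{1+\rho}{1-\rho}\ge\Big|1+\frac1M\sum_{i=1}^r\big(y(\eta_i)-1\big)\Big|.$$

The proof is in Section A.1. The lemma is useful because, by (5), the inversion matrix determines all the roots $\eta_i$. The Chebyshev argument uses only the fact that zero is among them.

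### 3.2 From Stable Polynomials to Algorithms

**Lemma 3.** Let $\tau>1$, and let $F(\zeta,\eta)$ be a real polynomial of degree at most $p$ in $\zeta$ and at most $m$ in $\eta$. Suppose that $F(\cdot,\eta)$ is stable for every $\eta\in[\mu,L]$, and that for some constant $\beta$,
$$F(1,\eta)=1,\qquad F(\tau,\eta)=\beta\eta. \tag{7}$$
Then some $\mathcal A\in\mathfrak P(p,m)$ has $\tau(\mathcal A)\le\tau$.

**Proof.** Put $\rho=(\tau-1)/(\tau+1)$ and
$$\ell(\lambda,\eta)=(\lambda-\rho)^p\,F\Big(\frac{\lambda+\rho}{\lambda-\rho},\eta\Big). \tag{8}$$
By (7), this polynomial is monic of degree $p$ in $\lambda$, and $\ell(1,\eta)=(1-\rho)^p\beta\eta$. If $|\lambda|>\rho$, the first argument of $F$ has positive real part, so $\ell(\lambda,\eta)\ne0$ on $[\mu,L]$. Take $\nu=-(1-\rho)^p\beta$. ∎

## 4 Lower Bounds

### 4.1 Inversion Matrices That Are Constant or Depend Only on the Diagonal

The lower bound holds in a larger class than $\mathfrak P(p,m)$. In particular, the coefficient matrices may be random and need not commute.

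**Theorem 4.** Let $\mathcal A$ be a consistent algorithm of the form (1), with any lifting factor.

(i) Suppose that $\mathbb EN(A)$ is constant, and that the entries of every $\mathbb EC_j(A)$ are polynomials of total degree at most $m$ in the entries of $A$. Then, in every dimension,
$$\tau(\mathcal A)\ge1+\frac{\sqrt\kappa-1}{m},\qquad\text{that is,}\qquad\rho(\mathcal A)\ge\frac{\sqrt\kappa-1}{\sqrt\kappa-1+2m}.$$

(ii) Suppose that $d$ is even and that $\mathbb EN(A)$ depends only on the diagonal of $A$. Suppose also that, for each fixed diagonal, the entries of every $\mathbb EC_j(A)$ are polynomials of total degree at most $m$ in the off-diagonal entries. Then
$$\tau(\mathcal A)\ge1+\frac{(\sqrt\kappa-1)^2}{2m\sqrt\kappa}.$$

**Proof.** We may assume $\rho(\mathcal A)<1$. Fix $\rho\in(\rho(\mathcal A),1)$. For (i), take $A_\eta=\eta I$ and
$$P(z,\eta)=\det\Big(I-\sum_{j=0}^{p-1}z^{p-j}\,\mathbb EC_j(A_\eta)\Big).$$
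This polynomial satisfies the hypotheses of Lemma 2 with $M=md$. By (5), $P(1,\eta)$ is a multiple of $\eta^d$, and the multiple is nonzero by consistency. Hence
$$\frac{1+\rho}{1-\rho}\ge1+\frac{d(\sqrt\kappa-1)}{md}.$$
Now let $\rho\downarrow\rho(\mathcal A)$.

For (ii), put $s=(L+\mu)/2$, and let $A_\eta$ be the direct sum of $d/2$ copies of
$$\begin{pmatrix}s&\eta-s\\ \eta-s&s\end{pmatrix}.$$
The diagonal is constant, and the eigenvalues are $\eta$ and $L+\mu-\eta$. The roots of $P(1,\cdot)$ are now $0$ and $L+\mu$, each with multiplicity $d/2$. Since $y(L+\mu)=1/\sqrt\kappa$, Lemma 2 gives the claim. ∎

Part (ii) covers Jacobi preconditioning and the expected iterates of stochastic coordinate descent.

### 4.2 Comparison with Earlier Bounds

The rate in part (i) can be written as $q/(q+m(1-q))$. For $m=1$ it is the Heavy Ball rate. For $m\ge2$ it is strictly larger than $q^m$, because $q^m+mq^{m-1}(1-q)<1$ by the binomial theorem. For fixed $\kappa$, the ratio between the two bounds grows exponentially in $m$. Unlike (2), the new bound does not weaken as $p$ grows.

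The following table combines Theorem 4 and (6) with the upper bounds of the next section.

| Regime | Value of $\tau_{p,m}(\kappa)$ |
|---|---|
| $p\ge2m$ | exactly $1+(\sqrt\kappa-1)/m$ |
| $p\ge2$ and $m\ge10p^2\kappa^{1/2-1/p}$ | exactly $\kappa^{1/p}$ |
| $p\ge3$ fixed, $\kappa\to\infty$, $m=o(\kappa^{1/2-1/p})$ | $(1+o(1))\sqrt\kappa/m$ |
| all $p\ge2$ and all $m$ | between $1$ and $10p^2$ times $\max\{\kappa^{1/p},\sqrt\kappa/m\}$ |

For fixed $p\ge3$, we do not determine the leading constant when $m\sim c\,\kappa^{1/2-1/p}$ with $0<c<10p^2$.

## 5 Upper Bounds

We now construct stable polynomials that satisfy (7). By rescaling, we assume from here on that $\mu=1$ and $L=\kappa$.

### 5.1 An Optimal Algorithm for Every Degree

For $\alpha>0$, define polynomials $G_n(\zeta,y)$ by $G_0=1$, $G_1=y+\zeta$ and
$$(n+2\alpha)\,G_{n+1}=2\big((n+\alpha)y+\alpha\zeta\big)G_n-n(y^2-1)\,G_{n-1}. \tag{9}$$
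Up to normalization and a change of variables, this is the Meixner–Pollaczek recurrence. The properties we need are proved directly in Section A.2.

**Lemma 5.** For $n\ge1$, the polynomial $G_n$ has total degree $n$ and is monic of degree $n$ in $y$. It does not vanish when $\operatorname{Re}\zeta>0$ and $\operatorname{Re}y=0$. Moreover,
$$G_n(1,y)=(y+1)^n,\qquad G_n\big(1+\tfrac1\alpha,y\big)=(y+1)^{n-1}\big(y+1+\tfrac n\alpha\big).$$

Choose $\alpha=m/(\sqrt\kappa-1)$ and $\tau=1+1/\alpha$, and set
$$F(\zeta,\eta)=\Big(\frac{\eta-1}{\kappa-1}\Big)^mG_m(\zeta,y)\,G_m(\zeta,-y),\qquad y^2=\frac{\eta-\kappa}{\eta-1}. \tag{10}$$
The product $G_m(\zeta,y)G_m(\zeta,-y)$ is a polynomial of degree $m$ in $y^2$, with leading term $(-y^2)^m$. Hence $F$ is a real polynomial of degree at most $m$ in $\eta$ and at most $2m$ in $\zeta$, and $F(\zeta,1)=1$. For $1<\eta\le\kappa$ we have $\operatorname{Re}y=0$, so $F(\cdot,\eta)$ is stable by Lemma 5.

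The same lemma shows that the product equals $(1-y^2)^m$ at $\zeta=1$, and $(1-y^2)^{m-1}(\kappa-y^2)$ at $\zeta=\tau$. Since
$$1-y^2=\frac{\kappa-1}{\eta-1},\qquad\kappa-y^2=\frac{(\kappa-1)\eta}{\eta-1},$$
we obtain $F(1,\eta)=1$ and $F(\tau,\eta)=\eta$. Lemma 3 and Theorem 4 now give the following result.

**Theorem 6.** For every $\kappa>1$, $m\ge1$ and $p\ge2m$,
$$\min_{\mathcal A\in\mathfrak P(p,m)}\rho(\mathcal A)=\frac{\sqrt\kappa-1}{\sqrt\kappa-1+2m}.$$
The minimum is attained by the algorithm defined by (8)–(10).

For $m=1$ and $p=2$, this algorithm is the Heavy Ball method. For $m=2$, $p=4$ and $\kappa=9$, it is the algorithm of Section 2.1.

### 5.2 Attaining the $p$-th Root without a Spectral Decomposition

We next fix the lifting factor. Condition (7) is easy to meet with rational functions of $x=\eta-1$, by telescoping. For $\tau>1$ and $Y>0$, put
$$D_j(x)=Y+(\tau^j-1)x,\qquad u_j(x)=\frac{\tau^jx}{D_j(x)}. \tag{11}$$
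Then $0\le u_j\le1$ on $[0,Y]$, and
$$1-u_j=\frac{Y-x}{D_j},\qquad1-u_j+u_j\tau^i=\frac{D_{j+i}}{D_j}. \tag{12}$$

The difficulty is to remove the poles while keeping both (7) and stability. Suppose that a rational function $F$ and a polynomial $H$ satisfy (7) with the same $\beta$. Then so does $(1-E)F+EH$, for every polynomial $E(x)$. We choose $E$ so that $1-E$ cancels the poles and $E$ is small on the spectrum.

**Lemma 7.** Let $X,a>0$, and let $k\ge3$ and $1\le r\le4^k$ be integers. Let $Q$ be a real polynomial of degree $r$ with all its zeros in $(-\infty,-a]$. Put
$$w(x)=\frac{1-x/X}{1+x/a}.$$
There is a real polynomial $E$ of degree at most $r\big(3+5k\max\{1,\sqrt{X/a}\}\big)$ such that $Q$ divides $1-E$ and
$$|E(x)|\le2r\,(x/a)^3\,\big(w(x)/4\big)^k\le2r\,4^{-k},\qquad0\le x\le X.$$

The lemma is proved in Section A.3. In Section A.4 we apply it to a rational solution whose poles lie in $(-\infty,-\tau^2]$, and obtain the following bound.

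**Theorem 8.** For every $\kappa>1$, $p\ge2$ and $m\ge1$, some $\mathcal A\in\mathfrak P(p,m)$ satisfies
$$\tau(\mathcal A)\le\max\Big\{\kappa^{1/p},\ \frac{10p^2\sqrt\kappa}{m}\Big\}.$$

Together with Theorem 4 and (6), this locates the degree at which (2) becomes tight.

**Corollary 9.** For $p\ge2$, let $m_p(\kappa)$ be the least $m$ for which an algorithm in $\mathfrak P(p,m)$ attains equality in (2). Then
$$\kappa^{1/2-1/p}\le\frac{\sqrt\kappa-1}{\kappa^{1/p}-1}\le m_p(\kappa)\le\big\lceil10p^2\kappa^{1/2-1/p}\big\rceil .$$

Thus the optimal rate of Arjevani et al. (2015) can be achieved knowing only $\mu$ and $L$. As $\epsilon\to0$, the resulting algorithm uses $O(\kappa^{1/p}\ln(1/\epsilon))$ iterations and $O(p^2\sqrt\kappa\ln(1/\epsilon))$ products by $A$.

### 5.3 The Sharp Constant for a Fixed Lifting Factor

The algorithm of Theorem 6 stores $2m$ points. Well below the threshold of Corollary 9, a fixed number of points gives the same leading constant. The proof is in Section A.5.

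**Theorem 10.** Fix $p\ge3$. If $\kappa\to\infty$ and $1\le m=o(\kappa^{1/2-1/p})$, then
$$\tau_{p,m}(\kappa)=(1+o(1))\frac{\sqrt\kappa}{m}.$$

## References

J. Agler and N. J. Young. The hyperbolic geometry of the symmetrized bidisc. *Journal of Geometric Analysis*, 14, 2004.

Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In *ICML*, 2016. arXiv:1605.03529.

C. Costara. On the spectral Nevanlinna–Pick problem. *Studia Mathematica*, 170, 2005.

R. Koekoek, P. A. Lesky, and R. F. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Nikolov, P. Pflug, and W. Zwonek. The Lempert function of the symmetrized polydisc in higher dimensions is not a distance. *Proceedings of the American Mathematical Society*, 135, 2007.

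B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32, 1980.

V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

For $|z|<1/\rho$, let $\eta_i(z)$ be the roots of $P(z,\cdot)$, with multiplicity. There are at most $M$ of them, and none lies in $[\mu,L]$. Define
$$h(z)=1+\frac1M\sum_i\big(y(\eta_i(z))-1\big).$$
This is an average of $M$ numbers, each of which is either a value of $y$ or $1$. Hence $\operatorname{Re}h>0$. Since $P(0,\cdot)$ has no roots, $h(0)=1$.

To see that $h$ is holomorphic, fix $z_0$. By compactness, there is a positively oriented contour $\Gamma$ around $[\mu,L]$ such that $P(z,\cdot)$ has no zero on or inside $\Gamma$ for all $z$ near $z_0$. The function $(y-1)\,\partial_\eta P/P$ is $O(\eta^{-2})$ at infinity. The residue theorem, applied outside $\Gamma$, therefore gives
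$$h(z)=1-\frac1{2\pi iM}\oint_\Gamma\big(y(\eta)-1\big)\frac{\partial_\eta P(z,\eta)}{P(z,\eta)}\,d\eta,$$
which is holomorphic near $z_0$.

The function $(h-1)/(h+1)$ maps $\{|z|<1/\rho\}$ into the unit disc and vanishes at $0$. By the Schwarz lemma, its modulus at $z=1$ is at most $\rho$. It follows that $|h(1)|\le(1+\rho)/(1-\rho)$. ∎

### A.2 Proof of Lemma 5

The statements about degrees follow by induction, since $2(n+\alpha)-n=n+2\alpha$.

Let $T$ be the $n\times n$ tridiagonal matrix, indexed from $0$, with
$$T_{jj}=2(j+\alpha)y+2\alpha\zeta,\qquad T_{j-1,j}=e_j(y+1),\qquad T_{j,j-1}=e_j(y-1),$$
where $e_j=\sqrt{j(j-1+2\alpha)}$. Expanding along the last row and comparing with (9) gives
$$\det T=G_n(\zeta,y)\prod_{j=0}^{n-1}(j+2\alpha).$$
If $\operatorname{Re}y=0$, then $T-2\alpha\zeta I$ is skew-Hermitian. So $T$ is invertible whenever $\operatorname{Re}\zeta>0$.

For the two evaluations, put $v=y+1$. Both formulas hold for $n=0$ and $n=1$. After cancelling a power of $v$, the induction step at $\zeta=1$ is the identity
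$$(n+2\alpha)v=2\big((n+\alpha)v-n\big)-n(v-2).$$
At $\zeta=1+1/\alpha$, it is
$$(n+2\alpha)\,v\Big(v+\frac{n+1}\alpha\Big)=2\big((n+\alpha)v+1-n\big)\Big(v+\frac n\alpha\Big)-n(v-2)\Big(v+\frac{n-1}\alpha\Big).$$
Both sides equal $(n+2\alpha)v^2+(n+1)(2+n/\alpha)v$. ∎

### A.3 Proof of Lemma 7

Put $t=\sqrt{a/X}$, and let $n$ be the smallest odd integer with $n\ge3\max\{1,1/t\}$. Then $n\le5\max\{1,1/t\}$. Define the Fejér-type polynomial $\varphi$, of degree $n-1$, by
$$\varphi(X\sin^2\theta)=\frac{\sin^2n\theta}{\sin^2\theta}.$$
On $[0,X]$ we have $0\le\varphi(x)\le n^2$ and $x\varphi(x)\le X$. Therefore
$$(1+x/a)\,\varphi(x)\le n^2+t^{-2}\le\tfrac{10}9n^2.$$

All zeros of $\varphi$ lie in $(0,X)$, so $\varphi(x)\ge\varphi(-a)$ for $x\le-a$. Write $t=\sinh\theta_0$. Since $n$ is odd, $\sinh n\theta_0$ is a polynomial in $t$ with nonnegative coefficients, and it begins with $nt+n(n^2-1)t^3/6$. As $(n^2-1)t^2\ge8$, we get
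$$\varphi(-a)=\frac{\sinh^2n\theta_0}{t^2}\ge\tfrac{49}9n^2.$$
It follows that $\omega(x)=(1-x/X)\varphi(x)/\varphi(-a)$ has degree $n$, satisfies $0\le\omega\le w/4$ on $[0,X]$, and is at least $1$ on $(-\infty,-a]$.

Let $\Omega(x)=(x/a)^3\omega(x)^k$, and let $\xi_1,\dots,\xi_r$ be the zeros of $Q$, with multiplicity. Define
$$E(x)=1-\prod_{i=1}^r\Big(1-\frac{\Omega(x)}{\Omega(\xi_i)}\Big).$$
Then $Q$ divides $1-E$, and $\deg E\le r(3+kn)$. We have $|\Omega(\xi_i)|\ge1$ for every $i$. On $[0,X]$, both $w$ and $(x/a)w$ are at most $1$, so
$$0\le\Omega\le(x/a)^3(w/4)^k\le4^{-k}\le1/r.$$
Hence $|E|\le(1+\Omega)^r-1\le2r\Omega$ on this interval. ∎

### A.4 Proof of Theorem 8

Let $\tau$ be the maximum in the statement. If $\tau\ge\sqrt\kappa$, the Heavy Ball method suffices. We may therefore assume $\tau<\sqrt\kappa$, which implies $p\ge3$. Put
$$x=\eta-1,\qquad X=\kappa-1,\qquad Y=\tau^p-1\ge X,\qquad a=\tau^2 .$$

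**A rational solution.** For $u\in[0,1]$, let $B(\zeta,u)=b_0+b_1\zeta+b_2\zeta^2$, where
$$b_0=(1-u)^2,\qquad b_1=\Big(1+\frac1\tau\Big)u(1-u),\qquad b_2=u-\frac{u(1-u)}\tau .$$
These coefficients are nonnegative and sum to one, so $B(\cdot,u)$ is stable. Also, $B(\tau,u)=1-u+u\tau^2$. With $u_j$ as in (11), define
$$F=B(\zeta,u_{p-2})\prod_{j=0}^{p-3}(1-u_j+u_j\zeta),\qquad H=1+x\,\frac{\zeta^2-1}{\tau^2-1}.$$
Both functions equal $1$ at $\zeta=1$. Both equal $1+x$ at $\zeta=\tau$, since by (12) the product defining $F$ telescopes to $D_p/D_0$. Moreover, $F$ is stable for $0\le x\le X$.

**Removing the poles.** The polynomial $Q=D_{p-2}^2\prod_{j=1}^{p-3}D_j$ has degree $p-1$, and $QF$ is a polynomial of degree at most $p$ in $x$. The zeros of $Q$ are
$$-\frac{\tau^p-1}{\tau^j-1}\le-\tau^{p-j}\le-a,\qquad 1\le j\le p-2.$$
Take $E$ from Lemma 7 with $r=p-1$ and $k=p+5$, and set
$$\widetilde F=(1-E)F+EH.$$
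This is a polynomial that satisfies (7), and its degree in $\zeta$ is at most $p$. Since $\max\{1,\sqrt{X/a}\}\le\sqrt\kappa/\tau$, its degree in $x$ is at most
$$1+\deg E\le(5p^2+23p-27)\frac{\sqrt\kappa}\tau\le\frac{10p^2\sqrt\kappa}\tau\le m .$$

**Stability.** At $x=0$ and $x=X$ we have $E=0$, so $\widetilde F=F$ is stable. Now let $0<x<X$ and $\operatorname{Re}\zeta>0$. Write $Z=\max\{1,|\zeta|^2\}$, $u=u_{p-2}$ and $g=u(1-u)$.

We have $b_1\ge g$ and $b_0,b_2\ge g^2$. Since $\operatorname{Re}(B/\zeta)\ge b_1$, it follows that $|\zeta|\le|B|/g$. If $|\zeta|\le1$, then $b_0\le|B|+|\zeta|$. If $|\zeta|\ge1$, then $b_2|\zeta|^2\le|B|+|\zeta|$. In both cases,
$$|B|\ge\tfrac12g^3Z .$$
By (12), $|1-u_j+u_j\zeta|\ge1-u_j\ge w$ for $0\le j\le p-2$. By (11), $u\ge x/(a+x)\ge(x/a)w$. Thus $g\ge(x/a)w^2$, and
$$|F|\ge\tfrac12(x/a)^3w^{p+4}Z .$$

To bound $H$, use Bernoulli's inequality:
$$\frac x{1+x}\le1-\tau^{-p}\le\frac p2\,(1-\tau^{-2}).$$
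This gives $x/(\tau^2-1)\le\frac p2(1+x/a)$, and hence $|H|\le(p+1)Z/w$. Lemma 7 now yields $|E|\le1/2$ and
$$|EH|\le2(p^2-1)\,4^{-p-5}\,(x/a)^3w^{p+4}Z<\tfrac12|F|\le|(1-E)F| .$$
So $\widetilde F$ is stable, and Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 10

Theorem 4 gives $\tau_{p,m}(\kappa)\ge\sqrt\kappa/m$. For the upper bound, fix $0<\varepsilon\le1/20$ and put
$$n=\lceil(1-\varepsilon)m\rceil,\qquad\tau=(1+3\varepsilon)\frac{\sqrt\kappa}n,$$
$$\gamma=\frac{10}\varepsilon,\qquad\beta=\gamma+5,\qquad\delta=\frac{\varepsilon^4}{200\beta},\qquad s=\delta\tau^3 .$$
By hypothesis, $\tau^p/\kappa\to\infty$. All statements below are for sufficiently large $\kappa$. In particular, $\tau\ge\kappa^{1/p}$ and $s\ge\tau^2$.

**Two auxiliary polynomials.** For $\eta\in[1,\kappa]$, write $\eta=\kappa\sin^2\theta$ with $0<\theta\le\pi/2$, and set
$$t=n^2\sin^2\theta,\qquad g=\sin^2n\theta,\qquad\bar g=\frac1n\sum_{j=1}^n\sin^2j\theta .$$
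Both $g$ and $\bar g$ are polynomials of degree at most $n$ in $\eta$. They satisfy
$$t(1-t)\le g\le\min\{1,t\},\qquad\tfrac18\min\{1,t\}\le\bar g\le\min\{1,t\}. \tag{13}$$
The upper bounds follow from $|\sin j\theta|\le j\sin\theta$. The same inequality gives
$$\frac gt=1-\frac2{n^2}\sum_{i,j=1}^n\sin^2\big((i-j)\theta\big)\ge1-\frac t3 .$$
If $n\theta\le\pi/2$, then $\sin j\theta\ge2j\theta/\pi$, so $\bar g\ge4t/(3\pi^2)\ge t/8$. Otherwise $n\ge2$ and $n\sin\theta\ge\sqrt2$, so
$$\bar g=\frac12-\frac{\sin n\theta\,\cos(n+1)\theta}{2n\sin\theta}\ge\frac12-\frac1{2\sqrt2}>\frac18 .$$

**A stable cubic.** Let $\hat\eta=\eta$ if $\kappa\le s$, and let $\hat\eta=\eta/(1+(\eta-1)/s)$ otherwise. In both cases, $\hat\eta\ge1$ and $\frac12\min\{\eta,s\}\le\hat\eta\le\min\{\eta,s\}$. Define $\Phi=a_0+a_1\zeta+a_2\zeta^2+a_3\zeta^3$ by
$$a_1=\frac\gamma\tau+\varepsilon\bar g,\qquad a_2=(1-3\varepsilon)g+\varepsilon\bar g,$$
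$$a_3=\frac{\beta\hat\eta-1-(\tau-1)a_1-(\tau^2-1)a_2}{\tau^3-1},\qquad a_0=1-a_1-a_2-a_3 .$$
Then $\Phi=1$ at $\zeta=1$, and $\Phi=\beta\hat\eta$ at $\zeta=\tau$.

Since $t=(1+3\varepsilon)^2\eta/\tau^2$, we have $\tau^2\min\{1,t\}\le\frac43\min\{\tau^2,\eta\}\le3\hat\eta$. By (13), $(\tau-1)a_1+(\tau^2-1)a_2\le\gamma+3\hat\eta$. Consequently,
$$0<a_3\le\frac{\beta\hat\eta}{\tau^3-1}\le\frac{\varepsilon^4}{100},\qquad1>a_0\ge\varepsilon-\frac\gamma\tau-\frac{\varepsilon^4}{100}>0 .$$

By the Routh–Hurwitz criterion, a cubic with positive coefficients is stable if $a_1a_2>a_0a_3$. If $t\ge\varepsilon$, then $a_1a_2\ge\varepsilon^4/64>a_3$. If $t\le\varepsilon$, then
$$a_1a_2\ge(1-3\varepsilon)(1-\varepsilon)(1+3\varepsilon)^2\,\frac{\gamma\eta}{\tau^3}\ge(1+\varepsilon)\frac{\gamma\eta}{\tau^3}>\frac{\beta\eta}{\tau^3-1}\ge a_3,$$
where we used $\beta=(1+\varepsilon/2)\gamma$. Thus $\Phi$ is stable on $[1,\kappa]$.

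If $\kappa\le s$, then $\Phi$ is a polynomial of degree at most $n\le m$ in $\eta$, and Lemma 3 gives $\tau_{p,m}(\kappa)\le\tau$.

**The case $\kappa>s$.** Since $\kappa=o(\tau^p)$, we now have $p\ge4$ and $(\kappa-1)/s\le\tau^{p-3}-1$. Put $x=\eta-1$. Use (11) with $Y=\tau^{p-3}-1$, and define
$$F=\Phi\cdot\prod_{j=0}^{p-4}\big(1-u_j(x/s)+u_j(x/s)\,\zeta\big).$$
By (12), the product equals $1+x/s$ at $\zeta=\tau$. So $F$ is stable, has degree at most $p$ in $\zeta$, and satisfies (7).

The polynomial $Q=(1+x/s)\prod_{j=1}^{p-4}D_j(x/s)$ has degree $p-3$, and its zeros lie in $(-\infty,-s]$. The function $QF$ is a polynomial of degree at most $n+p-2$ in $x$. Apply Lemma 7 with $X=\kappa-1$, $a=s$ and $k=\lceil p\log_4\kappa\rceil$. Then $|E|\le2p\kappa^{-p}$ on $[0,X]$. Since $1<\sqrt{\kappa/s}\le n/\sqrt{\delta\tau}$, we have $n\to\infty$ and
$$\deg E=O\big(n\tau^{-1/2}\log\kappa\big)=o(n).$$

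Let $\rho=(\tau-1)/(\tau+1)$, and define $\ell$ from $F$ by (8). For $\eta\in[1,\kappa]$, it is monic in $\lambda$ with root radius at most $\rho$. Moreover, $\ell(1,\eta)=c\eta$ for a constant $c$, and $|c\eta|\le2^p$. Set
$$\tilde\ell=(1-E)\,\ell+E\,\lambda^{p-1}(\lambda-1+c\eta).$$
This polynomial is monic of degree $p$ in $\lambda$ and satisfies $\tilde\ell(1,\eta)=c\eta$. Its degree in $\eta$ is at most $n+1+\deg E\le m$.

On the circle $|\lambda|=\rho+\varepsilon(1-\rho)$, we have
$$|\ell|\ge\varepsilon^p(1-\rho)^p\ge\varepsilon^p\kappa^{-p/2},$$
while the second term of $\tilde\ell$ is $O(\kappa^{-p})$. By Rouché's theorem, all roots of $\tilde\ell$ lie inside this circle. Hence $\tau_{p,m}(\kappa)\le(\tau+1)/(1-\varepsilon)$.

In both cases,
$$\limsup_{\kappa\to\infty}\frac{m\,\tau_{p,m}(\kappa)}{\sqrt\kappa}\le\frac{1+3\varepsilon}{(1-\varepsilon)^2}.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
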